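# The Optimal Memory Exponent of Near Neighbor Sketches for Stable Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Coleman, Baraniuk and Shrivastava gave a linear sketch of about $N^b$ bits that reports the nearest neighbors of a stable query, with $b=\frac{6\log(1/\tau)+2\log r}{\log(1/\Delta)}$. Here $r$ is the range of a locality-sensitive hash, $\tau$ is the collision probability of the neighbors with the query, and $\Delta$ measures stability. We show that for $r\ge 3$ the best possible exponent is
$$\min\Big\{1,\ \frac{\log(r/\tau)}{\log(1/\Delta)}\Big\},$$
up to an additive term that tends to zero as $r/\tau$ grows, uniformly in $\Delta$. The upper bound is an array of counters. The lower bound holds for every randomized algorithm that supports deletions, linear or not, on streams of polynomial length. Binary hashes behave differently. Their exponent is at most $\Delta/(1-\Delta)$, and this is tight in the limit $\Delta\downarrow 2^{-k}$ for every $k$. Our main tool is a covering inequality for submodular functions.

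## 1 Introduction

Near neighbor search asks for the points of a dataset that are most similar to a query. When the data arrive in a stream and cannot be kept, the answer must come from a sketch. For arbitrary queries, such a sketch needs at least linear space. Coleman, Baraniuk and Shrivastava (2020) proposed to answer only *stable* queries, whose neighbors are much more similar to the query than the other points are. Their RACE-CMS sketch hashes the data into counters, and its size $N^b$ shrinks as the queries become more stable.

RACE-CMS is linear, so sketches can be added and subtracted and points can be deleted. We ask how much memory any sketch with this ability needs at a given level of stability. The exponent of RACE-CMS depends on the hash range, on the similarity of the neighbors, and on $\log(1/\Delta)$. Each dependence could be an artifact of counters. It is not even clear that the true exponent should vary gradually with $\Delta$.

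The usual reduction from indexing does not settle the question. Suppose $\tau=1$. The reduction needs many points whose pairwise collision probabilities are at most $\Delta$. Once $\Delta<1/r$, Plotkin's bound allows only a constant number of such points. The sub-linear regime therefore needs a different argument.

### 1.1 Our Contribution

Our main result determines the memory-stability tradeoff when $r/\tau$ is large. To report $v$ neighbors among $N$ points,
$$v\,(N/v)^{b}\ \text{ bits},\qquad b=\min\Big\{1,\frac{\log(r/\tau)}{\log(1/\Delta)}\Big\},$$
suffice up to logarithmic factors. For $r\ge3$, no algorithm that supports deletions can improve the exponent by more than a term that vanishes as $r/\tau\to\infty$ (Theorem 6). All three dependences in RACE-CMS are thus necessary, and the correct values of its constants 6 and 2 are 1 and 1.

The lower bound is the main contribution. Its hard streams consist of polynomially many insertions followed by deletions, and no record is inserted twice. It does not pass through a reduction to linear sketches, which can lose an exponential factor on restricted streams (Kallaugher & Price, 2020).

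For $r=2$, the exponent lies between $\Delta/(2-\Delta)$ and $\Delta/(1-\Delta)$, whatever the value of $\tau$. The upper and lower bounds meet as $\Delta\downarrow2^{-k}$ (Theorem 7).

## 2 Applications

**Distributed Streams and Caches:** A cache evicts old items. Two sites that subtract their sketches obtain a sketch of the records held by one and not the other. In both settings a long history can leave a small dataset, which is the situation we model.

**Set Similarity:** Write a string in $[r]^d$ as the set of its (position, symbol) pairs. Strings that agree on a fraction $a$ of the positions become sets with Jaccard similarity $a/(2-a)$. Our lower bounds therefore apply to Jaccard search on sets of density $1/r$, with threshold $\tau/2$ and the same $\Delta$.

**Diameter Estimation:** Our binary instance shows that approximating the Euclidean diameter of $N$ surviving points within a factor $c$ needs $N^{\Omega(1/c^2)}$ bits. This holds on polynomial-length streams with multiplicities in $\{0,1\}$ (Corollary 8).

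### 2.1 Related Work

**Table 1.** Sketch sizes for stable queries, without logarithmic factors.

| Source | Hash range | Size | Exponent $b$ |
|---|---|---|---|
| Coleman et al. (2020), upper bound | any | $v^3N^b$ | $\frac{6\log(1/\tau)+2\log r}{\log(1/\Delta)}$ |
| This work, upper bound | any | $v(N/v)^b$ | $\min\{1,\frac{\log(r/\tau)}{\log(1/\Delta)}\}$ |
| This work, lower bound | $r\ge3$ | $v(N/v)^b$ | the same, minus $o(1)$ as $r/\tau\to\infty$ |
| This work, upper bound | $r=2$ | $v(N/v)^b$ | $\Delta/(1-\Delta)$ |
| This work, lower bound | $r=2$ | $v(N/v)^b$ | $1/(2^k-1)$ for $\Delta>2^{-k}$ |

Indyk & Wagner (2018) give near-linear sketches for arbitrary Euclidean queries. Danait, Das & Bhore (2025) obtain sub-linear sketches under a Poisson model of the data. We know of no earlier lower bound that matches an exponent in the sub-linear part of Table 1.

**Lower Bounds for Dynamic Geometric Streams:** The closest work concerns the diameter. Khanna, Padaki, Singal & Waingarten (2025) relate it to index coding (Bar-Yossef et al., 2006) and prove polynomial bounds for general metrics. Padaki, Singal & Waingarten (2026) prove an $N^{\Omega(1/(c^2\log c))}$ bound in Euclidean space, against the $N^{O(1/c^2)}$ upper bound that follows from Indyk (2003). Both papers reduce to linear sketches, following Li, Nguyen & Woodruff (2014), and need streams of unbounded length and multiplicity.

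Giliberti & Hajiaghayi (2026) obtain the exponent $\Omega(1/(c^2\log(c+1)))$ from a two-player game on $\{0,1\}$ streams of linear length. We use the same kind of game. Corollary 8 removes the logarithm from the exponent, but our streams are polynomially longer than theirs.

**Entropy Methods:** Bounding index codes through submodularity is standard. Blasiak, Kleinberg & Lubetzky (2011) show that such bounds multiply under lexicographic products. Our argument also multiplies bounds across a product. The added difficulty is that the product instance must stay small and must still have a stable query.

### 2.2 Problem Statement

A locality-sensitive hash (LSH) family of range $r$ is a distribution over functions $l:\mathcal X\to[r]$ (Indyk & Motwani, 1998). Its collision probability is $p(x,q)=\Pr[l(x)=l(q)]$. Our lower bounds use *coordinate sampling* on $[r]^d$, for which $p(x,q)$ is the fraction of positions where $x$ and $q$ agree.

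A *record* is a point together with a $w$-bit identity. A stream inserts records and deletes live records, and live records have distinct identities. At most $N$ records are live at the end. There may be more at earlier times.

**Definition 1 (Stable query).** Let $p_1\ge p_2\ge\cdots$ be the collision probabilities of $q$ with the final records, padded with zeros. For $\tau\in(0,1]$ and $\Delta\in(0,1)$, the query is *stable* if $p_v\ge\tau$ and $p_{v+1}\le\Delta p_v$.

This is the condition of Coleman et al., who adapt it from Beyer et al. (1999).

**Definition 2 (Sketch).** A *sketch of size $B$* is a randomized one-pass algorithm that keeps at most $B$ bits between updates. For every fixed stream and stable query, it returns the identities of the $v$ nearest records with probability at least $2/3$. Hash functions and other random choices are not charged.

A sketch is *linear* if its state lies in a finite abelian group and each record adds a fixed element. A linear sketch that is correct on all datasets of at most $N$ records satisfies Definition 2.

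We fix $r,\tau,\Delta$ and let $N$ grow, with $1\le v\le N$. Hidden constants may depend on the fixed parameters unless we call them absolute. Let $b^*(r,\tau,\Delta)$ be the infimum of all $\beta\ge0$ for which $v(N/v)^\beta\operatorname{polylog}N$ bits suffice, for every family of range $r$, every $v$, and every $w=O(\log N)$.

### 2.3 Rank Functions

A *rank function* on a finite set $X$ is a monotone submodular function $f:2^X\to\mathbb R$ with $f(\emptyset)=0$. Its *total* is $f(X)$. Write $f(A\mid C)=f(A\cup C)-f(C)$. This quantity is nonincreasing in $C$, and it is nondecreasing and subadditive in $A$. Expanding $f(A\cup A'\mid C\cup C')$ gives
$$f(A\mid C\cup C')\le f(A\mid A'\cup C)+f(A'\mid C').\tag{1}$$
For any map $\phi:Y\to X$, the *pullback* $A\mapsto f(\phi(A))$ is a rank function on $Y$ whose total is no larger.

### 2.4 Counter Tables

The *signature* of a point is a list of $O(\log N)$ independent LSH values, computed with the same functions for all points. The *word* of a record is its identity followed by its signature. A *table* assigns each record to at most one cell. As in an invertible Bloom lookup table (Goodrich & Mitzenmacher, 2011), a cell that holds exactly one record reveals it.

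**Algorithm 1 (Sketching).** To insert or delete a record, visit its cell in every table. Add $+1$ or $-1$ to the cell's count modulo $N+1$, and XOR the record's word into the cell.

**Algorithm 2 (Querying).** Collect the distinct words in cells with count 1. Return the $v$ identities whose signatures agree most often with the signature of $q$.

## 3 Intuition

For the upper bound, each neighbor only has to be alone in some cell. Concatenate $K$ hashes, with $N\Delta^K\approx1$. A table then has $r^K$ cells, and about one table in $\tau^{-K}$ isolates the neighbor in the cell of the query. The total cost is $(r/\tau)^K$.

For the lower bound, a sketch of size $B$ defines a rank function $f$ of total at most $B$. If the sketch can find $y$ among a set $S$ of distractors, then $f(y\mid S)$ is large. We must therefore find a small random set $S$ that is dissimilar to $y$ but nearly spans it, whatever $f$ is.

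A point is nearly spanned by $B$ random points that are exchangeable with it. That whole set is nearly spanned by $B$ exchangeable copies of itself, and so on. We arrange that each step divides the similarity to $y$ by about $r$. After $n$ steps we have $B^n$ points of similarity about $r^{-n}$, which gives the exponent $1/n$.

The other exponents need partial steps. We split each symbol into $j$ parts and write $B\approx L^j$. A partial step makes only $L$ copies and changes only one part. The rank it leaves over can be large. That rank is divided by $L$, however, if we cover the copies using only the *other* parts, because such a cover cannot tell which copy was the original. This gives a recursion shaped like Pascal's triangle. Every branch that produces points ends with $L^n$ of them, each of similarity about $r^{-n/j}$. The resulting exponent is $j/n$, for any fraction in $(0,1]$.

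## 4 Theory

This section states the results. Complete proofs follow in Section 6.

### 4.1 Isolating the Neighbors

**Theorem 1.** For every LSH family of range $r$, there is a linear sketch of size $O\big(v(N/v)^b(w+\log N)\log 2v\big)$, where $b=\min\{1,\log(r/\tau)/\log(1/\Delta)\}$.

For binary hashes, we adapt the random projection method of Indyk (2003) for farthest neighbors.

**Theorem 2.** For every LSH family of range 2 and every $\Delta<1/2$, there is a linear sketch of size $v(N/v)^{\Delta/(1-\Delta)}\,w\operatorname{polylog}N$.

### 4.2 Reduce Sketching to Rank Functions

**Theorem 3.** Let $X$ be a finite set of points. Let $(y,S,q)$ be a random triple with $y\in X$, $S\subseteq X$ and $v(|S|+1)\le N$. Suppose that with probability at least $9/10$,
$$p(y,q)\ge\tau\qquad\text{and}\qquad p(x,q)\le\Delta\,p(y,q)\ \text{ for all }x\in S.\tag{2}$$
Suppose also that a sketch of size $B$, with $w\ge\log_2(2v|X|)$, is correct on streams of $v|X|$ insertions followed by deletions. Then some rank function $f$ on $X$, of total at most $B$, has $\mathbb E f(y\mid S)\ge v/14$.

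### 4.3 Covering a Point by Dissimilar Points

**Theorem 4.** Let $j,L,d\ge1$, $t\ge0$ and $m\ge2$ be integers. Put $n=j+t$, and let $\Sigma$ be an alphabet of size
$$M=\big(1+(t+1)(m-1)\big)^j.$$
There are a uniformly random $y\in\Sigma^d$ and a random list $S$ of strings in $\Sigma^d$, of fixed length at most $\binom nj L^n$, with the following properties.

(a) Given $y$, any one entry of $S$ agrees with $y$ in each position independently with probability $m^{-n}$.

(b) Every rank function $f$ on $\Sigma^d$ of total at most $B$ satisfies
$$\mathbb E f(y\mid S)\le\binom nj\frac{B}{L^j}.$$

### 4.4 Near-Neighbor Sketch Size

All lower bounds below hold for each $v$, for coordinate sampling with $d,w=O(\log N)$, on streams of $N^{O(1)}$ insertions followed by deletions.

**Theorem 5.** Fix $j,t,m$, and let $n$ and $M$ be as in Theorem 4. If $M<(r-2)/\tau$ and $\Delta>m^{-n}$, then every sketch has size $\Omega\big(v(N/v)^{j/n}\big)$.

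For example, take $r=1000$, $\tau=1$ and $\Delta$ just above $333^{-3}$. RACE-CMS has exponent $0.79$, Theorem 1 gives $0.40$, and Theorem 5 rules out anything below $1/3$. Optimizing the parameters gives our main theorem.

**Theorem 6.** There is an absolute constant $C$ with the following property. For all $r\ge3$, $\tau\in(0,1]$ and $\Delta\in(0,1)$, put $R=r/\tau$ and $b=\min\{1,\log R/\log(1/\Delta)\}$. Then
$$b-C\sqrt{\frac{\ln\ln R}{\ln R}}\ \le\ b^*(r,\tau,\Delta)\ \le\ b.$$

Theorem 2 shows that the condition $r\ge3$ cannot be dropped, since its exponent does not grow as $\tau\to0$.

**Theorem 7.** Let $r=2$, let $k\ge1$ be an integer, and let $\Delta>2^{-k}$. Every sketch has size $\Omega\big(v(N/v)^{1/(2^k-1)}\big)$. Consequently, for every $\tau$,
$$\lim_{\Delta\downarrow2^{-k}}b^*(2,\tau,\Delta)=\frac1{2^k-1},$$
and $\frac{\Delta}{2-\Delta}\le b^*(2,\tau,\Delta)\le\frac{\Delta}{1-\Delta}$ for all $\Delta\le1/2$.

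**Corollary 8.** Fix $c>1$. Consider streams of length $N^{O(1)}$ over $\{0,1\}^{O(\log N)}$ that keep all multiplicities in $\{0,1\}$ and leave at most $N$ points. Approximating the final Euclidean diameter within a factor $c$, with probability $2/3$, requires $\Omega(N^{1/(4c^2)})$ bits.

## 5 Conclusion

When $r\ge3$ and $r/\tau$ is large, counters indexed by LSH values achieve the optimal exponent up to a vanishing term, among all algorithms that support deletions. The gradual tradeoff between stability and memory is a property of the problem itself.

We have not found the exact exponent at each fixed $r$ and $\tau$. For $r=2$, our bounds differ between consecutive powers of two. For fixed $r\ge3$ and $\tau$, Theorem 6 does not give the rate at which $b^*$ vanishes as $\Delta\to0$. The lower bounds also rely on deleting from a polynomially larger set, so they do not cover nonlinear summaries that accept only insertions.

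## 6 Supplementary Materials

### 6.1 Isolating the Neighbors

Call the $v$ nearest records *near* and the others *far*. Use signatures of length $s=O\big(\log N/(\tau(1-\Delta)^2)\big)$. By Chernoff's bound, with probability $9/10$ every near signature agrees with that of $q$ in more than $sp_v(1+\Delta)/2$ places, and every far signature agrees in fewer.

The final counts are exact, so Algorithm 2 collects only genuine words. It therefore suffices that each near record is alone in some cell. A cell takes $O(w+\log N)$ bits.

**Proof of Theorem 1.** If $b=1$, use $O(\log2v)$ tables that each hash the identities at random to $2N$ cells. Each table isolates a given record with probability at least $1/2$.

Otherwise, let $K=\lceil\log(N/v)/\log(1/\Delta)\rceil$. Index the cells of a table by $K$ independent LSH values and a random hash of the identity to $[4v]$. Fix a near record $y$. It collides with $q$ under all $K$ functions with probability $P=p(y,q)^K\ge\tau^K$.

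The probability that this happens and a given near record shares the cell of $y$ is at most $P/(4v)$. For a given far record it is at most $\Delta^KP/(4v)$, because that record must also collide with $q$. Since $N\Delta^K\le v$, the table isolates $y$ with probability at least $P/2$.

Hence $\lceil2\tau^{-K}\ln10v\rceil$ independent tables isolate all near records with probability $9/10$. They contain $O(v(r/\tau)^K\log2v)$ cells, and $(r/\tau)^K=O((N/v)^b)$. ∎

**Proof of Theorem 2.** Take the hash values to be $\pm1$. Draw $s'=O(\log^3N)$ LSH functions, and let $\phi(x)$ be the vector of their values at $x$, scaled to unit length. Then $\|\phi(x)+\phi(q)\|^2$ is four times the fraction of these functions under which $x$ and $q$ collide. By Chernoff's bound, with probability $9/10$, all near $y$ and far $x$ satisfy
$$\|\phi(y)+\phi(q)\|^2\ge\tau,\qquad\|\phi(x)+\phi(q)\|^2\le\Delta'\|\phi(y)+\phi(q)\|^2,$$
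where $\Delta'=\Delta(1+1/\log N)$. This is below $1/2$ for large $N$. Condition on this event, and put
$$b'=\frac{\Delta'}{1-\Delta'},\qquad \theta=\sqrt{2b'\ln(N/v)},\qquad\epsilon=\frac1{\theta+1}.$$

Each table draws a standard Gaussian vector $\gamma$. It cuts $[-2\sqrt{\ln N},2\sqrt{\ln N}]$ into $O(\log N)$ intervals of width less than $\epsilon\sqrt\tau$. A record's cell is given by the interval containing $\langle\gamma,\phi(x)\rangle$, if there is one, and a random hash of its identity to $[4v]$.

Fix a near record $y$ and write $u_x=(\phi(x)+\phi(q))/\|\phi(y)+\phi(q)\|$. Condition on a value $\langle\gamma,u_y\rangle\ge\theta+4\epsilon$. For a far $x$, write $u_x=au_y+z$ with $z\perp u_y$. Then $\|z\|^2\le\Delta'-a^2$ and $1-a\ge1/4$. If $x$ shares an interval with $y$, then $\langle\gamma,z\rangle>(1-a)\theta$. The identity
$$\Delta'(1-a)^2-(1-\Delta')(\Delta'-a^2)=(a-\Delta')^2$$
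gives $\|z\|^2\le b'(1-a)^2$. So $x$ shares the interval with probability at most $e^{-\theta^2/(2b')}=v/N$.

Taking the identity hash into account, another record shares the cell of $y$ with conditional probability at most $1/2$. The condition itself has probability $\Omega((N/v)^{-b'}/\sqrt{\log N})$, while $y$ misses all intervals with probability at most $2N^{-2}$. Thus $(N/v)^{b'}\operatorname{polylog}N$ tables isolate all near records with probability $9/10$. Finally, $b'=\Delta/(1-\Delta)+O(1/\log N)$. ∎

### 6.2 Reduce Sketching to Rank Functions

**Proof of Theorem 3.** Draw independent uniform strings $Z_x\in\{0,1\}^v$ for $x\in X$. For every $x\in X$ and $i\in[v]$, insert the point $x$ with identity $(x,i,Z_{x,i})$. Let $W$ be the resulting state, and let $\rho$ be the randomness of the sketch. Define
$$f(A)=I(Z_A;W\mid Z_{X\setminus A},\rho).$$
Then $f(\emptyset)=0$ and $f(X)\le H(W)\le B$. For $x\notin A$, the chain rule and independence give
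$$f(x\mid A)=v-H\big(Z_x\mid W,\ Z_{X\setminus(A\cup\{x\})},\ \rho\big).\tag{3}$$
This is nonnegative and nonincreasing in $A$, so $f$ is a rank function.

Fix a triple that satisfies (2). Then $y\notin S$, because $\Delta<1$. A player who knows $W$, $\rho$ and $Z_{X\setminus(S\cup\{y\})}$ can continue the stream by deleting all records outside $S\cup\{y\}$. At most $N$ records remain. The query $q$ is stable, and its neighbors are the $v$ records at $y$. Their identities spell out $Z_y$.

The player therefore recovers each bit of $Z_y$ with probability at least $2/3$. By Fano's inequality and (3), $f(y\mid S)\ge v(1-h_2(1/3))\ge0.08v$, where $h_2$ is the binary entropy. Averaging over triples gives $\mathbb Ef(y\mid S)\ge0.072v\ge v/14$. ∎

### 6.3 Covering a Point by Dissimilar Points

We start with a standard averaging fact.

**Lemma 1.** Let $A_1,\dots,A_{L+1},C$ be random sets whose joint law is unchanged by permuting the $A_i$. Then every rank function $f$ satisfies
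$$\mathbb Ef(A_{L+1}\mid A_1\cup\dots\cup A_L\cup C)\le\tfrac1L\,\mathbb Ef(A_1\cup\dots\cup A_L\mid C).$$

*Proof.* Let $a_i=\mathbb Ef(A_i\mid A_1\cup\dots\cup A_{i-1}\cup C)$. Dropping $A_i$ from the condition in $a_{i+1}$ and using symmetry gives $a_{i+1}\le a_i$. The left side is $a_{L+1}$, and the right side is $(a_1+\dots+a_L)/L$. ∎

**Patterns:** Let $G$ be a finite group, and let $f$ be a rank function on $G$ of total at most $B$. A *pattern* is the distribution of a random list of elements of $G$, of fixed length. We treat a list as a set when we apply $f$. The union of two patterns is the concatenation of independent samples. Define
$$\delta(T\mid C)=\mathbb Ef(gT\mid gC),$$
where $g$ is uniform in $G$, and $g$, $T$ and $C$ are sampled independently.

Let $H$ be a subgroup of $G$. A pattern $C$ is *$H$-invariant* if $hC$ has the same law as $C$ for every $h\in H$. The *spread* of $T$ is
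$$\mathrm{Sp}(T;H,L)=h_1T_1\cup\dots\cup h_LT_L,$$
where the $h_a$ are uniform in $H$, the $T_a$ are samples of $T$, and all are independent. Three facts follow from the definitions.

1. $\mathrm{Sp}(T;H,L)$ is $H$-invariant.
2. A union of $H$-invariant patterns is $H$-invariant.
3. If $T$ is $H$-invariant and $H'$ commutes elementwise with $H$, then $\mathrm{Sp}(T;H',L)$ is $H$-invariant. Indeed, $hh'_aT_a=h'_a(hT_a)$.

**Lemma 2.** Let $T'=\mathrm{Sp}(T;H,L)$, and let $C$ be $H$-invariant. Then
$$\delta(T\mid T'\cup C)\le\tfrac1L\,\delta(T'\mid C).\tag{4}$$
Moreover, for every pattern $C'$,
$$\delta(T\mid C\cup C')\le\tfrac1L\,\delta(T'\mid C)+\delta(T'\mid C').\tag{5}$$

*Proof.* The pattern $U=T'\cup C$ is $H$-invariant. Let $h$ be uniform in $H$ and independent of everything else. With $g'=gh$, we have $(ghT,gU)=(g'T,g'h^{-1}U)$. Given $h$, the element $g'$ is uniform and $h^{-1}U$ is an independent sample of $U$. Hence
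$$\delta(T\mid U)=\mathbb Ef(ghT\mid gh_1T_1\cup\dots\cup gh_LT_L\cup gC).$$
Given $g$ and $C$, the sets $gh_1T_1,\dots,gh_LT_L,ghT$ are independent and identically distributed. Lemma 1 gives (4). Taking expectations in (1) gives $\delta(T\mid C\cup C')\le\delta(T\mid T'\cup C)+\delta(T'\mid C')$, and (5) follows. ∎

**Proof of Theorem 4.**

*The group.* Let $\Gamma$ be the disjoint union of $\{0\}$ and sets $\Gamma_0,\dots,\Gamma_t$, each of size $m-1$. Identify $\Sigma$ with $\Gamma^j$. Let $G$ be the group of $j\times d$ arrays of permutations of $\Gamma$, under entrywise composition. Define $\phi:G\to\Sigma^d$ by
$$\phi(g)_k=\big(g_{1,k}(0),\dots,g_{j,k}(0)\big),\qquad k\in[d].$$
Pull the given rank function back to $G$ through $\phi$.

For $1\le\ell\le j$ and $0\le i\le t$, let $H_{\ell,i}$ be the subgroup of arrays that are the identity outside row $\ell$, and whose entries in row $\ell$ fix every symbol outside $\{0\}\cup\Gamma_i$. Subgroups in different rows commute elementwise.

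*The cover.* For a pattern $T$, and for $0\le\ell\le j$ and $0\le i\le t$, define $\mathrm{Cov}_{\ell,i}(T)$ recursively:

- If $\ell=0$, it is the empty list.
- If $\ell\ge1$ and $i=0$, it is $\mathrm{Sp}(T;\,H_{1,0}\times\dots\times H_{\ell,0},\,L^\ell)$.
- If $\ell,i\ge1$, it is $\mathrm{Cov}_{\ell-1,i}(T')\cup\mathrm{Cov}_{\ell,i-1}(T')$, where $T'=\mathrm{Sp}(T;H_{\ell,i},L)$.

By induction and Pascal's rule, its length is at most $\binom{\ell+i}{\ell}L^{\ell+i}$ times the length of $T$. We claim that for every $T$,
$$\delta\big(T\mid\mathrm{Cov}_{\ell,i}(T)\big)\le\binom{\ell+i}{\ell}\frac B{L^\ell}.\tag{6}$$

For $\ell=0$, this holds because the total is at most $B$. For $\ell\ge1$ and $i=0$, it is (4) with $C$ empty and $L^\ell$ copies.

Now let $\ell,i\ge1$. The pattern $T'$ is $H_{\ell,i}$-invariant. The pattern $\mathrm{Cov}_{\ell-1,i}(T')$ is built from $T'$ by unions and by spreads in rows $1,\dots,\ell-1$. By facts 2 and 3, it is also $H_{\ell,i}$-invariant. By (5) and induction on $\ell+i$, the left side of (6) is at most
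$$\frac1L\binom{\ell+i-1}{\ell-1}\frac B{L^{\ell-1}}+\binom{\ell+i-1}{\ell}\frac B{L^\ell}=\binom{\ell+i}{\ell}\frac B{L^\ell}.$$
This proves (6).

Let $e$ be the identity of $G$. Draw a uniform $g\in G$ and an independent sample $U$ of $\mathrm{Cov}_{j,t}(\{e\})$. Put $y=\phi(g)$ and $S=\phi(gU)$. This distribution does not depend on $f$. The string $y$ is uniform, $S$ has the stated length, and (6) gives (b).

*The agreement probability.* Each entry $u$ of $U$ comes from a path in the recursion that leads from $(j,t)$ to some $(\ell,0)$ with $\ell\ge1$. Before it ends, the path visits $j-\ell+t$ distinct pairs with positive second index. At each of them it multiplies by a uniform element of the corresponding subgroup. The last spread contributes uniform elements of $H_{1,0},\dots,H_{\ell,0}$. Thus $u$ is a product of $n$ independent uniform elements of $n$ *distinct* subgroups $H_{\ell',i}$.

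We have $\phi(gu)_k=\phi(g)_k$ exactly when $u_{\ell',k}(0)=0$ in every row $\ell'$. Within a row, the factors of $u_{\ell',k}$ permute the sets $\{0\}\cup\Gamma_i$ for distinct $i$. The first factor to move $0$ sends it into its own $\Gamma_i$, which the other factors fix pointwise. So position $k$ agrees exactly when all $n$ factors fix $0$ in column $k$. These events have probability $m^{-n}$, and they are independent across $k$ and independent of $g$. This proves (a). ∎

### 6.4 Near-Neighbor Sketch Size

Theorem 3 with $S$ empty gives $B=\Omega(v)$. We may therefore assume that $N/v$ exceeds any given constant.

**Proof of Theorem 5.** Let $L$ be the largest integer with $\binom njL^n+1\le N/v$. Take $(y,S)$ from Theorem 4.

We first reduce the alphabet to $r$ symbols. Declare $\min\{M,r-2\}$ symbols of $\Sigma$ *visible*, and let $\pi$ be the fraction of symbols that are visible. By assumption, either $\pi=1$ or $\pi>\tau$. Let $\psi$ replace every invisible symbol in a string by a new symbol $*$. Form the query $q$ from $y$ by replacing every invisible symbol by a second new symbol $\perp$. All these strings lie in $X=[r]^d$ after renaming.

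The string $\psi(x)$ agrees with $q$ exactly where $x$ and $y$ share a visible symbol. By Theorem 4(a),
$$d\,p(\psi(y),q)\sim\mathrm{Bin}(d,\pi),\qquad d\,p(\psi(x),q)\sim\mathrm{Bin}(d,\pi m^{-n})$$
for each entry $x$ of $S$. When $\pi=1$, the first variable equals $d$ surely. Since $\Delta>m^{-n}$, Chernoff's bound and a union bound show that $(\psi(y),\psi(S),q)$ satisfies (2) with probability $9/10$, for some $d=O(\log N)$. Then $|X|=N^{O(1)}$ and $w=O(\log N)$.

Take the rank function from Theorem 3, pull it back through $\psi$, and apply Theorem 4(b). We get
$$\frac v{14}\le\binom nj\frac B{L^j}.$$
Since $L=\Omega((N/v)^{1/n})$, the theorem follows. ∎

**Proof of Theorem 6.** Theorem 1 gives the upper bound. For the lower bound, put $\Lambda=\ln R$ and $\epsilon=\sqrt{\ln\Lambda/\Lambda}$. All constants in this proof are absolute. By enlarging $C$, we may assume that $\Lambda$ is large and that $b\ge\Lambda^{-1/2}$. The definition of $b$ gives $\Delta\ge R^{-1/b}$. Choose
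$$j=\lceil1/\epsilon\rceil,\qquad m=\big\lfloor(R/4)^{1/j}/\Lambda\big\rfloor,\qquad n=\Big\lfloor\frac{\Lambda}{b\ln m}\Big\rfloor+1.$$
Then $m^{-n}<R^{-1/b}\le\Delta$. Since $j\ln\Lambda/\Lambda=O(\epsilon)$, we have
$$(1-O(\epsilon))\frac\Lambda j\le\ln m\le\frac\Lambda j.$$
In particular $m\ge2$. Using $1/j\le\epsilon$, we get $j\le n\le(1+O(\epsilon))j/b$.

It follows that $n=O(\Lambda/\sqrt{\ln\Lambda})\le\Lambda$. With $t=n-j$, this gives
$$M\le(nm)^j\le R/4<(r-2)/\tau,$$
where the last step uses $r\ge3$. Theorem 5 now yields $b^*\ge j/n\ge b-O(\epsilon)$. ∎

**Proof of Theorem 7.** Let $X=\{0,1\}^d$, let $y$ be uniform in $X$, and put $q=y$. We build a random tree of depth $k$ whose nodes carry subsets of $[d]$. The root carries $[d]$. Each child of a node with set $J$ carries an independent uniform subset of $J$. The *point* of a node with set $J$ is the string that agrees with $y$ exactly on $J$.

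Put $N_i=L^{2^i-1}$, where $L$ is the largest integer with $N_k+1\le N/v$. Give each node at depth $i-1$ exactly $LN_{i-1}$ children, so that depth $i$ has $N_i$ nodes. Let $S_i$ be the set of points at depth $i$.

Fix a node at depth $i-1$ and condition on its set $J$. Its point $x$ is uniform, because $y$ is independent of the tree. The points of its children equal $x$ outside $J$, and they are independent and uniform on $J$. So $x$ and these points are exchangeable. For any rank function of total at most $B$, Lemma 1 gives $\mathbb Ef(x\mid S_i)\le B/(LN_{i-1})$.

Summing over the nodes at depth $i-1$ gives $\mathbb Ef(S_{i-1}\mid S_i)\le B/L$. Repeated use of (1) then gives
$$\mathbb Ef(y\mid S_k)\le kB/L.\tag{7}$$
The set of each leaf has size $\mathrm{Bin}(d,2^{-k})$. Since $\Delta>2^{-k}$, the triple $(y,S_k,q)$ satisfies (2) with probability $9/10$ for some $d=O(\log N)$. Theorem 3 and (7) give $B\ge vL/(14k)$, which is the first claim.

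The limit follows from this bound together with Theorem 2, or Theorem 1 when $k=1$. For $\Delta\le1/2$, the least $k$ with $2^{-k}<\Delta$ has $2^k\le2/\Delta$, so $b^*\ge\Delta/(2-\Delta)$. Theorems 1 and 2 give the upper estimate. ∎

**Proof of Corollary 8.** Let $k$ be least with $2^k>2c^2$, so that $2^k\le4c^2$. Fix $\Delta$ strictly between $2^{-k}$ and $1/(2c^2)$. Use the tree above, with the largest $L$ such that $N_k+2\le N$. For some $d=O(\log N)$, with probability $9/10$ every leaf has $0<|J|\le\Delta d$. On this event, $S_k$ avoids the complement $\bar y$ of $y$ and lies within Hamming distance $\Delta d$ of it.

Draw independent uniform bits $Z_x$, and insert $x$ exactly when $Z_x=1$. Define $f$ from the resulting state as in the proof of Theorem 3, with $v=1$. The second player deletes the live points outside $S_k\cup\{y\}$ and then inserts $\bar y$.

The final diameter is $\sqrt d$ if $Z_y=1$. It is at most $\sqrt{2\Delta d}<\sqrt d/c$ if $Z_y=0$. The player therefore recovers $Z_y$ with probability $2/3$, and (3) gives $\mathbb Ef(y\mid S_k)\ge1/14$. By (7), $B=\Omega(N^{1/(2^k-1)})=\Omega(N^{1/(4c^2)})$. ∎
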